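# Assigning the Delay of a Dynamic Hopf Bifurcation by Purely Nonlinear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an analytic system drifts slowly through a Hopf bifurcation, the onset of oscillations is delayed, typically up to a maximal value called the buffer time. We ask which buffer times can be produced by a scalar feedback that changes neither the equilibrium nor its linearization. We assume that the equilibrium moves with the parameter and that the linearization is controllable. We also impose two spectral conditions, which are automatic for a planar focus and, in any dimension, near the bifurcation point. Then every positive time in the range of the entry–exit map can be assigned, whether it is shorter or longer than the uncontrolled buffer time. The feedback is independent of the drift rate, is polynomial in the state with real-analytic gains, and vanishes to any prescribed order on the equilibrium. Feedbacks of the same kind can make the exit time oscillate without limit as the drift rate tends to zero. As a by-product, we show that an analytic feedback can make the asymptotic series of the slow solution converge.

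*Mathematics Subject Classification.* 34E15, 34M60, 37G15, 93B52.

*Key words and phrases.* Hopf bifurcation, bifurcation delay, buffer point, nonlinear feedback, singular perturbations, Cauchy–Heine transform.

## 1 Introduction

Consider a device whose characteristics drift slowly, and on which we can act through one input. On the time scale of the drift, it obeys
$$
\varepsilon\frac{dx}{d\tau}=f(x,\tau)+b\,u(x,\tau),\qquad x\in\mathbb R^n,\quad 0<\varepsilon\ll1, \tag{1.1}
$$
where $b$ is a fixed vector and $u$ is a scalar feedback. Suppose that the operating point $x^\star(\tau)$ loses its stability at $\tau=0$ in a Hopf bifurcation.

If $f$ is analytic and $u=0$, solutions keep following the unstable equilibrium for a time which does not tend to zero with $\varepsilon$. This was found in an example by Shishkova [15] and proved in general by Neishtadt [11]. The delay grows with the time spent near the stable equilibrium, but it usually saturates. All solutions which arrived early enough leave together at a *buffer time* [7, 12].

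The buffer time is computed from the linearization of $f$ along $x^\star$, continued to complex $\tau$. The most precise general result we know of is recent. Neishtadt [13] locates the exit up to $O(\varepsilon|\ln\varepsilon|)$ when the relevant complex singularity is a generic fold of the equilibrium.

Berglund [4] proposed to control the delay by a feedback vanishing on $x^\star$. He set aside feedbacks without a linear part, on the grounds that they would not affect the delay (see also [5, Theorem 4]). He then suppressed the delay by turning the Hopf point into a bifurcation with a double zero eigenvalue. We return to the discarded case and ask:

> Which buffer times can be obtained with an analytic feedback, independent of $\varepsilon$, such that $u=O(\|x-x^\star\|^N)$ for a given $N\ge2$?

Neishtadt's theorem excludes the value zero. We show that this is the only restriction, provided the equilibrium moves, the linearization is controllable, and the spectral conditions of Section 2 hold. In particular, no finite jet of the vector field along the equilibrium branch determines the buffer time. It does not even determine whether a buffer time exists.

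One may expect that a gain with a complex singularity near $\tau=0$ shortens the delay. Lengthening it is a different matter. The buffer time comes from an exponentially small mismatch between an attracting and a repelling solution [7]. A single feedback has to cancel this mismatch for all small $\varepsilon$, and replace it by a prescribed, exponentially smaller one.

The related results we know of use other means. Resonant forcing shortens the delay [1]. In piecewise linear systems, a buffer point can be created by an equilibrium of the slow flow [14]. The theory of overstability connects attracting and repelling solutions by tuning parameters as functions of $\varepsilon$ [6, 8]. The canard controllers of [9] also depend on $\varepsilon$.

Our construction rests on three observations.

1. A slow solution lags behind a moving equilibrium by an amount proportional to $\varepsilon$. A function of the state can therefore reproduce any input that is analytic in $\varepsilon$.
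2. The linearized equation is well behaved on the boundary of a wide sector in the complex $\varepsilon$-plane. A Cauchy integral carries its solutions into the sector, with an error that is analytic at $\varepsilon=0$. The control can absorb such an error.
3. In this way the feedback can imitate an exponentially small resonant wave packet, whose size fixes the exit time.

Section 2 states the results, and Section 3 treats an example by hand. The feedback is constructed in Section 4, and the exit time is computed in Section 5. Section 6 discusses the limits of the method.

## 2 The Problem and Main Results

Let $I=[T_-,T_+]$ with $T_-<0<T_+$. We make the following assumptions on the frozen system $\dot x=f(x,\lambda)+bu$.

**(H1) Analyticity.** There is a real-analytic curve $x^\star:I\to\mathbb R^n$ with $f(x^\star(\lambda),\lambda)=0$, and $f$ is real-analytic near its graph. We write $A(\lambda)=\partial_xf(x^\star(\lambda),\lambda)$.

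**(H2) Hopf bifurcation.** For $\lambda\in I$, the matrix $A(\lambda)$ has simple eigenvalues $a(\lambda)\pm i\omega(\lambda)$ with $\omega>0$. The function $a(\lambda)$ has the sign of $\lambda$, and $a'(0)>0$. All other eigenvalues have real part less than $\min\{a(\lambda),0\}$.

**(H3) Controllability.** For $\lambda\in I$, the vectors $b,A(\lambda)b,\dots,A(\lambda)^{n-1}b$ span $\mathbb R^n$.

**(H4) A hyperbolic direction.** There is an $\alpha\in(0,\pi/2)$ such that $e^{i\alpha}A(\lambda)$ has no eigenvalue on the imaginary axis for any $\lambda\in I$. By conjugation, the same holds for $e^{-i\alpha}A(\lambda)$.

**(H5) Moving equilibrium.** The derivative $dx^\star/d\lambda$ does not vanish on $I$.

If $n=2$, then (H3) only says that $b\ne0$. Hypothesis (H4) holds with $\alpha$ close to $\pi/2$ if $n=2$, or if the other eigenvalues are real. In any dimension, (H2)–(H5) hold on a short interval as soon as (H2), (H3) and (H5) hold at $\lambda=0$.

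Put $\rho=a+i\omega$, $\omega_0=\omega(0)$ and
$$
\Psi(\tau)=\int_0^\tau\rho(t)\,dt,\qquad \Phi(\tau)=\operatorname{Re}\Psi(\tau)\ge0 .
$$
We shorten $I$ at one end so that $\Phi(T_-)=\Phi(T_+)$. The *entry–exit map* $\Pi:[T_-,0)\to(0,T_+]$ is defined by $\Phi(\Pi(\tau_0))=\Phi(\tau_0)$.

A slow solution has the expansion $x^\star+\varepsilon x_1+\cdots$, where $x_1=A^{-1}dx^\star/d\lambda$. By (H5), $x_1\neq0$, so we can measure the lag by the scalar output
$$
s(x,\lambda)=\ell(\lambda)\,(x-x^\star(\lambda)),\qquad \ell=\frac{x_1^{T}}{x_1^{T}x_1}.
$$
By a *polynomial feedback of order $N$* we mean a function
$$
u(x,\lambda)=\sum_{j=N}^{d}g_j(\lambda)\,s(x,\lambda)^j \tag{2.1}
$$
whose gains $g_j$ are real-analytic on $I$ and independent of $\varepsilon$.

Given $\delta>0$, the *exit time* $\tau_{\rm exit}$ of a solution starting near $x^\star(\tau_0)$ is the first time after $\tau_0$ at which $\|x(\tau)-x^\star(\tau)\|=\delta$.

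**Theorem 2.1.** *Assume (H1)–(H5), and let $N\ge2$ and $\theta\in(0,T_+]$. There is a polynomial feedback of order $N$ with the following property. For every $\tau_0\in(T_-,0)$ and every sufficiently small $\delta>0$, there are a neighbourhood $\mathcal N$ of $x^\star(\tau_0)$ and a constant $M$ such that, as $\varepsilon\to0$, the solutions of (1.1) with $x(\tau_0)\in\mathcal N$ behave as follows.*

*(a) They satisfy $\|x(\tau)-x^\star(\tau)\|\le M\varepsilon$ for*
$$
\tau_0+M\varepsilon|\ln\varepsilon|\le\tau\le\min\{\Pi(\tau_0),\theta\}-M\varepsilon|\ln\varepsilon| .
$$

*(b) If $\Pi(\tau_0)>\theta$, all of them satisfy $|\tau_{\rm exit}-\theta|\le M\varepsilon|\ln\varepsilon|$.*

*(c) If $\Pi(\tau_0)\le\theta$, and $x(\tau_0)-x^\star(\tau_0)$ is a fixed nonzero vector in the real eigenplane of $a(\tau_0)\pm i\omega(\tau_0)$, then $\tau_{\rm exit}=\Pi(\tau_0)+O(\varepsilon|\ln\varepsilon|)$.*

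Thus the controlled system has buffer time $\theta$. The choice $\theta=T_+$ removes the saturation from the whole interval. For $N\ge4$, the feedback does not even change the first Lyapunov coefficient of the bifurcation.

The exit time can also be prescribed as a function of the drift rate.

**Theorem 2.2.** *Assume (H1)–(H5) and let $N\ge2$. Let $\Theta:(0,1]\to[\theta_1,\theta_2]\subset(0,T_+)$ be continuous, and suppose that $\Theta(c\varepsilon)-\Theta(\varepsilon)\to0$ as $\varepsilon\to0$, for every $c>0$. There is a polynomial feedback of order $N$ with the following property. If $\tau_0\in(T_-,0)$, $\Pi(\tau_0)>\theta_2$ and $\delta$ is small, then*
$$
\tau_{\rm exit}=\Theta(\varepsilon)+o(1),
$$
*uniformly for $x(\tau_0)$ in a neighbourhood of $x^\star(\tau_0)$.*

For instance, $\Theta$ may be an affine function of $\sin\ln(1+|\ln\varepsilon|)$. We then obtain a real-analytic system whose exit time accumulates on a whole interval as $\varepsilon\to0$.

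The first step of the proof is a result of independent interest, which does not involve a bifurcation. The expansion of a slow solution in powers of $\varepsilon$ diverges in general, but it can be made to converge.

**Theorem 2.3.** *Assume (H1), (H3) and (H5), and that $A(\lambda)$ is invertible on $I$. Let $N\ge2$. There is a function $u_0(\lambda,s)=O(s^N)$, real-analytic near $I\times\{0\}$, such that (1.1) with $u=u_0(\tau,s(x,\tau))$ has a solution $X(\tau,\varepsilon)$ which is real-analytic near $I\times\{0\}$ and satisfies $X(\tau,0)=x^\star(\tau)$.*

## 3 The Uncontrolled Problem and an Example

From now on, a prime denotes $\partial/\partial\tau$. Take
$$
f(x,\lambda)=\begin{pmatrix}\lambda&1\\-1&\lambda\end{pmatrix}(x-x^\star(\lambda)),\qquad x^\star(\lambda)=\begin{pmatrix}0\\-\lambda\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.
$$
Hypotheses (H1)–(H5) hold on every interval $[-T,T]$. In the variables $(\xi,\eta)=x-x^\star$, equation (1.1) reads
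$$
\varepsilon\xi'=\tau\xi+\eta,\qquad \varepsilon\eta'=-\xi+\tau\eta+\varepsilon+u. \tag{3.1}
$$

For $u=0$ this is the standard example of a buffer time (see [3, Section 2.2]). The variable $z=\xi+i\eta$ solves $\varepsilon z'=(\tau-i)z+i\varepsilon$. The solutions
$$
z_\pm(\tau)=i\int_{\pm\infty}^\tau e^{[(\tau-i)^2-(t-i)^2]/2\varepsilon}\,dt
$$
are small for $\pm\tau\ge0$, and
$$
|z_--z_+|=\sqrt{2\pi\varepsilon}\;e^{(\tau^2-1)/2\varepsilon}.
$$
Hence the attracting solution $z_-$ leaves the equilibrium at the buffer time $1$.

**Example 3.1.** Apply the feedback
$$
u=(3\lambda^2-1)(\xi^2+2\xi^3).
$$
With $\varphi(\tau)=1/(1+\tau^2)$, system (3.1) now has the exact solution
$$
\xi=\varepsilon\varphi,\qquad \eta=\varepsilon^2\varphi'-\varepsilon\tau\varphi .
$$
Indeed, the first equation is immediate. The second requires $u=\varepsilon^3\varphi''-\varepsilon^2(\varphi+2\tau\varphi')$, and we have $\varphi''=(6\tau^2-2)\varphi^3$ and $\varphi+2\tau\varphi'=(1-3\tau^2)\varphi^2$.

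This solution is $O(\varepsilon)$ on the whole real line. A cubic feedback without linear part has removed the buffer time.

## 4 Construction of the Feedback Control

We denote by $\Omega\subset\mathbb C$ a closed rhombus, symmetric about the real axis, whose real diagonal contains $I$ in its interior. We call $\Omega$ *thin* if it lies in a small neighbourhood of $I$ and has small angles at its real vertices. For $r\le1$, let
$$
D_r=\{|\varepsilon|\le r\},\qquad S_r=\{\varepsilon\in D_r:\ |\arg\varepsilon|\le\alpha\}\cup\{0\}.
$$

For $V=D_r$ or $S_r$ and $k\in\mathbb Z$, let $B^k(V)$ be the Banach space of scalar or vector functions which are continuous on $\Omega\times(V\setminus\{0\})$, holomorphic in its interior, and satisfy
$$
\|G\|_k=\sup|\varepsilon|^{-k}|G(\tau,\varepsilon)|<\infty .
$$
A function is *real* if $G(\bar\tau,\bar\varepsilon)=\overline{G(\tau,\varepsilon)}$. An operator is real if it preserves real functions. The letter $K$ stands for constants which may change from line to line.

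### 4.1 The Linear Equation in a Disc

The first lemma uses the controller canonical form of a time-dependent linear system [16].

**Lemma 4.1.** *Let $\mathcal A(\tau,\varepsilon)$ be real and holomorphic near $I\times\{0\}$, with $\mathcal A(\tau,0)=A(\tau)$, and let $L=\varepsilon\partial_\tau-\mathcal A$. If $\Omega$ is thin and $r$ is small, there is a real linear map $G\mapsto(Y,U)$ from $B^k(D_r)$ to $B^{k-n}(D_r)$ such that*
$$
LY-bU=G. \tag{4.1}
$$
*Its norm is bounded independently of $r$.*

*Proof.* Set $b_0=b$ and $b_{j+1}=\mathcal Ab_j-\varepsilon b_j'$. By (H3), the vectors $b_0,\dots,b_{n-1}$ form a basis near $I\times\{0\}$. Define row vectors by
$$
c_1b_j=\delta_{j,n-1}\quad(0\le j<n),\qquad c_{i+1}=c_i\mathcal A+\varepsilon c_i' .
$$
We have $c_{i+1}b_j=c_ib_{j+1}+\varepsilon(c_ib_j)'$. By induction on $i$, it follows that $c_ib_j=0$ for $i+j<n$ and $c_ib_j=1$ for $i+j=n$. Thus $q_i=c_iY$, $1\le i\le n$, is an invertible holomorphic change of variables. It turns (4.1) into
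$$
\varepsilon q_i'=q_{i+1}+c_iG\quad(i<n),\qquad \varepsilon q_n'=c_{n+1}Y+U+c_nG .
$$
Choose $U=-c_{n+1}Y$, and obtain $q_n,\dots,q_1$ by successive integrations from $\tau=0$. Each integration costs one power of $\varepsilon$. ∎

At $\varepsilon=0$, this choice of $U$ makes the linear part nilpotent, as the control of [4] does on the Hopf plane. Here the linear feedback is never applied to the system. It only serves to compute an input, which a nonlinear feedback will reproduce.

### 4.2 A Convergent Slow Solution

*Proof of Theorem 2.3.* Let $k=N+2n$. Since $A$ is invertible, equating powers of $\varepsilon$ gives a real function $X_k=x^\star+\varepsilon x_1+\dots+\varepsilon^kx_k$, holomorphic for $\tau$ near $I$, such that
$$
G_0=f(X_k,\tau)-\varepsilon X_k'=O(\varepsilon^{k+1}).
$$
Take $\mathcal A=\partial_xf(X_k,\tau)$ and $X=X_k+Y$. The equation $\varepsilon X'=f(X,\tau)+bU$ becomes
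$$
LY-bU=G_0+Q(Y),\qquad Q(Y)=f(X_k+Y,\tau)-f(X_k,\tau)-\mathcal AY .
$$

Let $Y[G]$ be given by Lemma 4.1. We need a fixed point of $G\mapsto G_0+Q(Y[G])$ in $B^{k+1}(D_r)$. Since $Q$ is of second order and
$$
2(k+1-n)-(k+1)=N+1,
$$
the map $G\mapsto Q(Y[G])$ has size and Lipschitz constant $O(r^{N+1})$ on the unit ball around $G_0$. For small $r$, the contraction principle gives a real fixed point. The corresponding $Y$ and $U$ are $O(\varepsilon^{N+n+1})$, and are therefore holomorphic at $\varepsilon=0$.

Because $\ell x_1=1$, the output along $X$ is
$$
\sigma(\tau,\varepsilon):=s(X(\tau,\varepsilon),\tau)=\varepsilon+O(\varepsilon^2).
$$
Hence $s=\sigma(\tau,\varepsilon)$ has a holomorphic inverse $\varepsilon=E(\tau,s)$ near $I\times\{0\}$. The function $u_0(\tau,s)=U(\tau,E(\tau,s))$ is $O(s^N)$ and equals $U$ along $X$. ∎

### 4.3 The Linear Equation in a Sector

We now assume (H1)–(H5), and keep $X$, $\sigma$, $E$ and $u_0$ fixed. For the rest of Section 4, we set
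$$
F_0(x,\tau)=f(x,\tau)+b\,u_0(\tau,s(x,\tau)),\qquad \mathcal A=\partial_xF_0(X,\tau),\qquad L=\varepsilon\partial_\tau-\mathcal A .
$$
Since $N\ge2$, we still have $\mathcal A(\tau,0)=A(\tau)$.

We take a thinner rhombus $\Omega$, and then $r$ so small that:

- $X$ and $\mathcal A$ are holomorphic near $\Omega\times D_{8r}$, and Lemma 4.1 applies on $D_{8r}$;
- $u_0$ and $E$ are holomorphic near $\Omega\times D_{4r}$, where $|E(\tau,s)|\le2|s|$;
- $|\sigma|\le\frac32|\varepsilon|$ and $E(\tau,\sigma)=\varepsilon$ on $\Omega\times D_r$.

Near the two edges of the sector, the equation $LY=G$ can be solved without any control. We use the classical method of progressive paths [17].

**Lemma 4.2.** *There is a $\gamma\in(0,\alpha)$ such that the following holds if $\Omega$ is thin and $r$ is small. For $G\in B^1(S_r)$, the equation $LY=G$ has solutions $Y^\pm$ for $\tau\in\Omega$ and $\varepsilon\in S_r\setminus\{0\}$ with $|\arg\varepsilon\mp\alpha|\le\gamma$. They are continuous, holomorphic in the interior and linear in $G$, and $|Y^\pm|\le K|\varepsilon|\,\|G\|_1$.*

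*Proof.* We treat $Y^+$. By (H4), the spectral projector $P(\tau)$ of $e^{-i\alpha}A(\tau)$ for the left half-plane is holomorphic near $I$. The solution of $W'=[P',P]W$, $W(0)=\mathrm{Id}$, satisfies $P(\tau)W(\tau)=W(\tau)P(0)$ [10, Section II.4.2]. In a suitable basis we therefore have $W^{-1}AW=\operatorname{diag}(A_1,A_2)$, where $e^{-i\alpha}A_1$ and $-e^{-i\alpha}A_2$ have their spectra in the open left half-plane.

Lyapunov's equation gives positive Hermitian matrices $H(\tau)$, smooth near $I$, with $\operatorname{Re}\langle He^{-i\alpha}A_1Y,Y\rangle=-|Y|^2$. For small $\gamma$,
$$
\operatorname{Re}\langle He^{i\phi}A_1Y,Y\rangle\le-\tfrac12|Y|^2\qquad\text{if }|\phi+\alpha|\le2\gamma .
$$
If $\Omega$ is thin, each of its points is reached from the left vertex along a segment of direction $e^{i\psi}$ with $|\psi|\le\gamma$. Let $t$ be the arc length on this segment. A solution of $\varepsilon Y'=A_1Y+G$ satisfies
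$$
|\varepsilon|\frac{d}{dt}\langle HY,Y\rangle\le-(1-K|\varepsilon|)|Y|^2+K|Y||G| .
$$
So the solution vanishing at the left vertex is bounded by $K\sup_\tau|G(\tau,\varepsilon)|$. The second block is solved in the same way from the right vertex.

We have neglected the matrix $W^{-1}(\mathcal A-A)W-\varepsilon W^{-1}W'$. It is $O(\varepsilon)$, and is absorbed by a Neumann series. ∎

From here on $r$ is fixed, and constants may depend on it. The next proposition is the central step. Its data are only defined in a sector, but the control it produces is holomorphic in a full disc.

**Proposition 4.3.** *For every $k$, there is a bounded real linear map*
$$
B^k(S_r)\to B^{k-n-1}(S_r)\times B^{k-n-1}(D_{8r}),\qquad G\mapsto(Y,U),
$$
*such that $LY-bU=G$ for $\varepsilon\in S_r\setminus\{0\}$.*

*Proof.* Multiplication by $\varepsilon$ commutes with $L$, so we may take $k=1$ and $\|G\|_1\le1$.

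*Step 1: A solution on the boundary.* For $\varepsilon\in S_r$ with $|\varepsilon|\ge r/4$, let $Y^0$ be the solution of $LY=G$ vanishing at $\tau=0$. It is bounded, by Gronwall's lemma.

Let $\chi_0(|\varepsilon|)$ be a smooth function equal to $0$ for $|\varepsilon|\le r/3$ and to $1$ for $|\varepsilon|\ge2r/3$. Let $\chi_\pm(\arg\varepsilon)$ be smooth functions equal to $1$ at $\pm\alpha$ and supported within $\gamma/2$ of $\pm\alpha$. Define
$$
Y_0=\chi_0Y^0+(1-\chi_0)(\chi_+Y^++\chi_-Y^-).
$$
On $\partial S_r\setminus\{0\}$ the three weights add up to one, so $LY_0=G$ there. The derivatives of the weights are $O(1/|\varepsilon|)$. Hence
$$
|Y_0|\le K|\varepsilon|,\qquad |\partial Y_0/\partial\bar\varepsilon|\le K .
$$

*Step 2: Extension to the interior.* For $\varepsilon$ inside $S_r$, put
$$
Y_1(\tau,\varepsilon)=\frac1{2\pi i}\oint_{\partial S_r}\frac{Y_0(\tau,\zeta)}{\zeta-\varepsilon}\,d\zeta .
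$$
This function is holomorphic. By the Cauchy–Pompeiu formula,
$$
Y_1(\tau,\varepsilon)=Y_0(\tau,\varepsilon)+\frac1\pi\iint_{S_r}\frac{\partial_{\bar\zeta}Y_0(\tau,\zeta)}{\zeta-\varepsilon}\,d^2\zeta .
$$
The kernel is locally integrable, so $Y_1$ is bounded and continuous up to the boundary. Thus $\|Y_1\|_0\le K$.

*Step 3: The error is holomorphic in the disc.* On $\partial S_r$ we have $Y_0'=(\mathcal AY_0+G)/\zeta$, which is bounded. Cauchy's formula applies to the bounded holomorphic function $G/\zeta$. Differentiating $Y_1$ under the integral, we obtain $LY_1=G+G_1$, where
$$
G_1(\tau,\varepsilon)=\frac1{2\pi i}\oint_{\partial S_r}\frac{\varepsilon\mathcal A(\tau,\zeta)-\zeta\mathcal A(\tau,\varepsilon)}{\zeta-\varepsilon}\;\frac{Y_0(\tau,\zeta)}{\zeta}\,d\zeta .
$$
The numerator of the first factor vanishes at $\zeta=\varepsilon$. That factor is therefore holomorphic for $(\zeta,\varepsilon)$ near $D_{8r}\times D_{8r}$. The second factor is bounded. Consequently $G_1\in B^0(D_{8r})$ and $\|G_1\|_0\le K$.

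*Step 4: Removal of the error.* Lemma 4.1 gives $Y_2,U\in B^{-n}(D_{8r})$ with $LY_2-bU=-G_1$. Then $Y=Y_1+Y_2$ solves (4.1). All the steps are linear in $G$. To make the resulting operator real, we average it with its conjugate under the involution $G\mapsto\overline{G(\bar\tau,\bar\varepsilon)}$. ∎

### 4.4 Choice of the Feedback

Let $m=\max\{N,n+2\}$. We now show that a polynomial feedback can compensate any small forcing which is holomorphic in the sector.

**Proposition 4.4.** *Let $R\in B^{2m-1}(S_r)$ be real. For every sufficiently small $\nu>0$, there are a polynomial feedback $u$ of order $N$ and a real $Y\in B^m(S_r)$ such that $\tilde X=X+Y$ satisfies*
$$
\varepsilon\tilde X'=f(\tilde X,\tau)+b\,u(\tilde X,\tau)+\nu R. \tag{4.2}
$$

*Proof.* Given $G\in B^{2m-1}(S_r)$, let $(Y,U)$ be provided by Proposition 4.3. Since $2m-n-2\ge m$, we have $\|Y\|_m+\|U\|_m\le K\|G\|_{2m-1}$. Put
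$$
v(\tau,s)=U(\tau,E(\tau,s)),\qquad |s|\le4r .
$$
Then $|v|\le K\|G\|_{2m-1}|s|^m$ and $v(\tau,\sigma)=U$.

Let $J_d$ denote the Taylor polynomial of degree $d$ in $s$, and take $u=J_d(u_0+v)$. We omit the argument $\tau$. Using $\varepsilon X'=F_0(X)$, $s(X+Y)=\sigma+\ell Y$ and $LY-bU=G$, we find that (4.2) is equivalent to $G=\mathcal T(G)$, where
$$
\begin{aligned}
\mathcal T(G)={}&\big[F_0(X+Y)-F_0(X)-\mathcal AY\big]+b\big[v(\sigma+\ell Y)-v(\sigma)\big]\\
&+b\,\big[(J_d-1)(u_0+v)\big](\sigma+\ell Y)+\nu R .
\end{aligned}
$$

Suppose that $\|G\|_{2m-1}\le2\varrho$, with $\varrho$ small. Then $|\ell Y|\le|\varepsilon|/2$, so $\sigma$ and $\sigma+\ell Y$ lie in the disc of radius $2|\varepsilon|\le2r$. We estimate the first three terms.

- The first is at most $K\varrho^2|\varepsilon|^{2m}$.
- Cauchy's inequality gives $|\partial_sv|\le K\varrho|\varepsilon|^{m-1}$ on that disc. So the second is at most $K\varrho^2|\varepsilon|^{2m-1}$.
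- The function $u_0+v$ is bounded on $D_{4r}$. So for $d\ge2m$ the third is at most $K\sum_{j>d}(|\varepsilon|/2r)^j\le K2^{-d}|\varepsilon|^{2m-1}$.

Therefore
$$
\|\mathcal T(G)\|_{2m-1}\le K(\varrho^2+2^{-d}+\nu),
$$
with $K$ independent of $\varrho$, $d$ and $\nu$. Choose $\varrho$ small, and then $d$ large and $\nu$ small, so that this bound is at most $\varrho/2$.

At each point $(\tau,\varepsilon)$, the value of $\mathcal T(G)$ depends holomorphically on $G$. By Cauchy's inequality, $\mathcal T$ has Lipschitz constant at most $1/2$ on the ball of radius $\varrho$. It maps this ball into itself and preserves real functions, so it has a real fixed point.

The coefficients of $J_d(u_0+v)$ are then real and holomorphic inside $\Omega$. Those of degree less than $N$ vanish. Hence $u$ has the form (2.1). ∎

It remains to choose $R$. We call a function $h$ *admissible* if it is real and holomorphic near $S_{r_1}\setminus\{0\}$ for some $r_1>0$, and if there is a $c>0$ such that
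$$
\operatorname{Re}\big(h(\varepsilon)/\varepsilon\big)\ge2c/|\varepsilon|\qquad\text{on }S_{r_1}\setminus\{0\}.
$$
Positive constants are admissible, because $\alpha<\pi/2$.

**Corollary 4.5.** *Let $h$ be admissible. There are constants $C,\nu>0$, a polynomial feedback $u$ of order $N$, and a real function $\tilde X=x^\star+O(\varepsilon)$ such that, for $\tau\in I$ and small $\varepsilon>0$,*
$$
\varepsilon\tilde X'=f(\tilde X,\tau)+b\,u(\tilde X,\tau)+\nu\,q(\tau)\cos(\omega_0\tau/\varepsilon)\,b,\qquad q(\tau)=\varepsilon^{2m-1}e^{-(h(\varepsilon)+C\tau^2)/\varepsilon}. \tag{4.3}
$$

*Proof.* Take $C=\omega_0^2/(4c\cos\alpha)$. For real $\tau$ and $|\arg\varepsilon|\le\alpha$,
$$
|\varepsilon|\operatorname{Re}\frac{C\tau^2\pm i\omega_0\tau}{\varepsilon}\ge C\tau^2\cos\alpha-\omega_0|\tau|\ge-c .
$$
On a thin rhombus, the left-hand side is therefore at least $-2c$. We choose $\Omega$ in Section 4.3 accordingly, and then $r\le r_1$. The function $R=q(\tau)\cos(\omega_0\tau/\varepsilon)\,b$ belongs to $B^{2m-1}(S_r)$, and Proposition 4.4 applies. ∎

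## 5 The Slow Passage

Fix an admissible $h$ and the feedback of Corollary 4.5. From now on $\tau$ is real and $\varepsilon>0$. The forcing in (4.3) is not applied to the system. It measures exactly how far $\tilde X$ is from being a solution of (1.1).

Fix $\tau_0\in(T_-,0)$, and define $\hat\tau=\hat\tau(\varepsilon)>0$ by
$$
\Phi(\hat\tau)=\min\{\Phi(\tau_0),h(\varepsilon)\}.
$$
This time stays in a compact subset of $(0,T_+)$. Define $\tau_1>0$ by $\Phi(\tau_1)=\Phi(\hat\tau)-\varepsilon|\ln\varepsilon|$, so that $\hat\tau-\tau_1=O(\varepsilon|\ln\varepsilon|)$.

**Proposition 5.1.** *Let $\delta$ be small, and let $x(\tau_0)$ lie in a sufficiently small neighbourhood of $x^\star(\tau_0)$, independent of $\varepsilon$. Then $x-x^\star=O(\varepsilon)$ on $[\tau_0+K\varepsilon|\ln\varepsilon|,\tau_1]$. Moreover, $\tau_{\rm exit}=\hat\tau+O(\varepsilon|\ln\varepsilon|)$ in each of the following cases:*

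*(i) $\limsup_{\varepsilon\to0}h(\varepsilon)<\Phi(\tau_0)$. The estimate is then uniform in $x(\tau_0)$.*

*(ii) $h(\varepsilon)\ge\Phi(\tau_0)$, and $x(\tau_0)$ is as in Theorem 2.1(c).*

### 5.1 Reduction of the Equation

Let $w=x-\tilde X$. By (H2), there are linear coordinates $w=(z,y)\in\mathbb C\times\mathbb R^{n-2}$, smooth in $\tau$, in which $A=\operatorname{diag}(\rho,A_-)$. Let $\beta(\tau)$ be the $z$-coordinate of $b$. By (H3), $\beta\neq0$.

Lyapunov's equation provides a $\kappa>0$ and a smooth family of scalar products for which $\langle A_-y,y\rangle\le(a-\kappa)|y|^2$. We use the norm $\|w\|^2=|z|^2+|y|^2$, which is uniformly equivalent to the Euclidean one.

Subtract (4.3) from (1.1). As long as $\|w\|$ is less than some $\delta_0>0$, we get
$$
\varepsilon z'=\rho z-\nu\beta q\cos(\omega_0\tau/\varepsilon)+O\big((\varepsilon+\|w\|)\|w\|\big), \tag{5.1}
$$
and a similar equation for $y$. With $\mathcal E=(\varepsilon+\|w\|)\|w\|+q$, it follows that almost everywhere
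$$
\big|\,\varepsilon|z|'-a|z|\,\big|\le K\mathcal E,\qquad \varepsilon|y|'\le(a-\kappa)|y|+K\mathcal E,\qquad \varepsilon\|w\|'\le a\|w\|+K\mathcal E. \tag{5.2}
$$
The total size of the forcing is
$$
\frac1\varepsilon\int_{\mathbb R}q\,d\tau=\sqrt{\pi/C}\;\mu,\qquad\text{where }\mu=\varepsilon^{2m-3/2}e^{-h(\varepsilon)/\varepsilon}.
$$

### 5.2 Before the Exit

**Lemma 5.2.** *If $\|w(\tau_0)\|$ and $\varepsilon$ are small, then $\varepsilon^{-1}\int_{\tau_0}^{\tau_1}\|w\|\,d\tau\le1$, and on $[\tau_0,\tau_1]$*
$$
\|w(\tau)\|\le K\|w(\tau_0)\|e^{[\Phi(\tau)-\Phi(\tau_0)]/\varepsilon}+\frac K\varepsilon\int_{\tau_0}^\tau e^{[\Phi(\tau)-\Phi(t)]/\varepsilon}q(t)\,dt. \tag{5.3}
$$
*The second term is $O(\varepsilon^2)$.*

*Proof.* As long as $\|w\|\le\delta_0$ and $\varepsilon^{-1}\int_{\tau_0}^\tau\|w\|\le1$, inequality (5.3) follows from (5.2) and Gronwall's lemma.

For $\tau\le0$, the second term is at most $K\mu$, because $\Phi$ is decreasing there. For $0\le\tau\le\tau_1$, it is at most $K\mu e^{\Phi(\tau_1)/\varepsilon}\le K\varepsilon^{2m-1/2}$, because $\Phi\ge0$.

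The function $\Phi-\Phi(\tau_0)$ is negative between its simple zeros $\tau_0$ and $\Pi(\tau_0)$. So the first term is at most $K\|w(\tau_0)\|$, and its integral is at most $K\varepsilon\|w(\tau_0)\|$. Both provisional bounds thus hold strictly, and they persist up to $\tau_1$. ∎

The exponential in the first term of (5.3) is at most $\varepsilon$ on $[\tau_0+K\varepsilon|\ln\varepsilon|,\tau_1]$. This proves the first assertion of Proposition 5.1. We also see that $\tau_{\rm exit}>\tau_1$ if the initial neighbourhood is small compared with $\delta$.

### 5.3 During the Bifurcation

**Lemma 5.3.** *In case (i), at the time $t_\varepsilon=\varepsilon^{2/5}$,*
$$
K^{-1}\mu\,e^{\Phi(t_\varepsilon)/\varepsilon}\le|z(t_\varepsilon)|\le\|w(t_\varepsilon)\|\le K\mu\,e^{\Phi(t_\varepsilon)/\varepsilon}.
$$

*Proof.* In case (i) we have $e^{-\Phi(\tau_0)/\varepsilon}=o(\mu)$. Since $\Phi\ge0$, inequality (5.3) gives $\|w\|\le K\mu e^{\Phi/\varepsilon}$ for $|\tau|\le t_\varepsilon$. In particular, $\|w\|\le\varepsilon$ there. At $\tau=-t_\varepsilon$ only the Gaussian tail of $q$ contributes, so that $e^{-\Phi/\varepsilon}\|w\|=o(\mu)$.

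Variation of constants in (5.1) yields
$$
e^{-\Psi(t_\varepsilon)/\varepsilon}z(t_\varepsilon)=-\frac\nu\varepsilon\int_{-t_\varepsilon}^{t_\varepsilon}e^{-\Psi/\varepsilon}\beta q\cos(\omega_0\tau/\varepsilon)\,d\tau+o(\mu)+O(t_\varepsilon\mu).
$$
We have $\Psi=i\omega_0\tau+\frac12\rho'(0)\tau^2+O(\tau^3)$ and $t_\varepsilon^3/\varepsilon\to0$. Put $\tau=\sqrt\varepsilon\,t$ and $C_1=C+\frac12\rho'(0)$, so that $\operatorname{Re}C_1>0$. The right-hand side becomes
$$
-\frac{\nu\beta(0)\mu}{2}\int_{\mathbb R}e^{-C_1t^2}\big(1+e^{-2i\omega_0t/\sqrt\varepsilon}\big)\,dt+o(\mu)=-\frac{\nu\beta(0)}2\sqrt{\frac\pi{C_1}}\;\mu+o(\mu),
$$
by the Riemann–Lebesgue lemma. The coefficient of $\mu$ is not zero. ∎

### 5.4 After the Bifurcation

*End of the proof of Proposition 5.1.* Put $t_0=t_\varepsilon$ in case (i) and $t_0=\tau_0$ in case (ii). Let
$$
Z(\tau)=|z(t_0)|\,e^{[\Phi(\tau)-\Phi(t_0)]/\varepsilon}.
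$$
In both cases there is a constant $K_0\ge1$ such that, for small $\varepsilon$,
$$
|y(t_0)|\le K_0|z(t_0)|,\qquad q\le\varepsilon^2Z\ \text{ on }[t_0,\tau_1],\qquad Z(\tau_1)\ge\varepsilon^{2m}. \tag{5.4}
$$
In case (i), this follows from Lemma 5.3 and the bound $q\le\mu e^{-C\varepsilon^{-1/5}}$ for $\tau\ge t_\varepsilon$. In case (ii), $y(\tau_0)=O(\varepsilon)$, the value $|z(\tau_0)|$ is bounded below, and $q\le\varepsilon^{2m-1}e^{-\Phi(\tau_0)/\varepsilon}$. There we can take $K_0=1$.

Follow the solution from $t_0$ as long as
$$
|y|\le2K_0|z|,\qquad q\le\varepsilon|z|,\qquad\|w\|\le\delta_1, \tag{5.5}
$$
where $\delta_1\le\delta_0$ is a small constant. Under these conditions, (5.2) gives
$$
\big|\,\varepsilon(\ln|z|)'-a\,\big|\le K(\varepsilon+\|w\|),\qquad \varepsilon\Big(\frac{|y|}{|z|}\Big)'\le-\kappa\frac{|y|}{|z|}+K(\varepsilon+\|w\|). \tag{5.6}
$$
Let $a_0>0$ be a lower bound for $a$ on $[\tau_1,T_+]$, independent of $\varepsilon$. Choose $\delta_1$ so that $K(\varepsilon+\delta_1)\le\min\{\kappa,a_0/2\}$ for small $\varepsilon$. The second inequality in (5.6) then keeps $|y|\le K_0|z|$. So the first condition in (5.5) holds strictly.

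On $[t_0,\tau_1]$, the first inequality in (5.6) and the integral bound of Lemma 5.2 give $|z|\ge Z/K$. By (5.4), the second condition holds strictly. So does the third, by Lemma 5.2, if the initial neighbourhood is small.

After $\tau_1$, the function $q$ decreases, while $\varepsilon(\ln|z|)'\ge a_0/2$. Thus only the third condition can fail. Since $|z(\tau_1)|\ge\varepsilon^{2m}/K$, the norm $\|w\|$ reaches $\delta_1$ within a time $O(\varepsilon|\ln\varepsilon|)$. If $\delta$ is small compared with $\delta_1$, the exit has occurred by then. We have already seen that $\tau_{\rm exit}>\tau_1$. ∎

*Proof of Theorem 2.1.* Take $h\equiv\Phi(\theta)$. Then $\hat\tau=\min\{\Pi(\tau_0),\theta\}$, and assertions (a)–(c) are those of Proposition 5.1. ∎

*Proof of Theorem 2.2.* Let $\varphi(t)=\Phi(\Theta(e^t))$ for $t\le0$, and $\varphi(t)=\varphi(0)$ for $t>0$. Define
$$
h(\varepsilon)=\frac1{\sqrt\pi}\int_{\mathbb R}\varphi(t)\,e^{-(t-\ln\varepsilon)^2}\,dt .
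$$
This function is real and holomorphic for $\operatorname{Re}\varepsilon>0$. If $\ln\varepsilon=l+i\phi$, then
$$
h(\varepsilon)-\varphi(l)=\frac1{\sqrt\pi}\int_{\mathbb R}[\varphi(l+t)-\varphi(l)]\,e^{-(t-i\phi)^2}\,dt .
$$
By dominated convergence, this tends to zero as $l\to-\infty$, uniformly for $|\phi|\le\alpha$.

Since $\varphi\ge\Phi(\theta_1)>0$, the function $h$ is admissible. Since $\varphi\le\Phi(\theta_2)<\Phi(\tau_0)$, we are in case (i) of Proposition 5.1, with $\hat\tau=\Theta(\varepsilon)+o(1)$. ∎

## 6 Limitations and Robustness

- *The value $\theta=0$.* A feedback (2.1) leaves the system analytic, with the same Hopf point. By Neishtadt's theorem [11], solutions attracted to the equilibrium at a fixed negative time then follow it up to a positive time independent of $\varepsilon$. The delay can thus be made as short as we like, but it cannot be suppressed as it is in [4].

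- *The hypotheses.* Some motion of the equilibrium is necessary. If $x^\star$ is constant, it solves (1.1) for every feedback vanishing on it, and no buffer time can be created. We do not know whether (H4) can be dropped on long intervals, or whether (H3) can be weakened to controllability of the Hopf pair alone.

- *Complex time.* Our theorems are consistent with the computations of [12, 13]. These require the vector field to be analytic in a complex region bounded by level curves of $\operatorname{Re}\Psi$, whereas our gains are only asserted to be analytic near $I$. In Example 3.1 the gains are polynomials. There the lower bound on the delay remains valid, and the fold assumed in [13] is absent.

- *Imperfect control.* The gains depend on the exact vector field $f$, and we have no useful bound on the degree $d$. A delay longer than the uncontrolled one rests on the cancellation of exponentially small terms. We make no claim that it survives modelling errors or noise.
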